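# A Kernel-Free Smoothed Discrepancy Principle: Early Stopping from Two Training Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-scale smoothed discrepancy principle of Nguyen and Mücke (2026) is built from spectral functions of the Gram matrix, so it reaches neural networks only where they behave linearly. We ask whether it needs the kernel at all, and show that it does not. For kernel gradient flow, the smoothed residual is a future decrease of the training loss, and the threshold is the expected decrease on pure noise. This leads to a rule that compares two training curves, one on the labels and one on the labels with random signs. It uses no knowledge of the model, the noise level or the confidence level. We prove an oracle inequality with absolute constants for mirror flows with arbitrary regular even potentials, arbitrary designs and independent labels of finite variance. For kernels, the rule is minimax optimal at every well-specified smoothness level under $q>2$ moments. For a two-layer ReLU network in mean-field scaling with frozen directions, it attains the minimax rate over the variation ball up to logarithms, a rate that linear estimators cannot reach.

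## 1 Introduction

Early stopping regularizes a learning algorithm only as well as the stopping time is chosen. For kernel methods, that time can be found without validation data, because the spectrum of the Gram matrix says how quickly noise is fitted. Nonlinear training dynamics have no such spectrum.

**Discrepancy principle.** Comparing the residual with the noise level adapts only over a limited range of smoothness (Blanchard et al., 2018). Smoothing the residual extends this range (Blanchard and Mathé, 2012; Celisse and Wahl, 2021). Nguyen and Mücke (2026) impose the smoothed test at all scales and obtain adaptivity throughout the well-specified case. They assume sub-Gaussian noise of known variance, their threshold constant depends on the confidence level, and they leave heavy tails open. Networks are covered through the neural tangent kernel (NTK).

**Balancing and other rules.** Lepskii's (1990) method compares estimators across scales, and our proof uses its balancing argument. Recent rules treat random feature ridge regression (Wang et al., 2026), gradient flow with a fixed training operator (Yao et al., 2026) and least-squares SGD (Jahn et al., 2026). These dynamics are linear in the labels. Declèves et al. (2026) give a gradient threshold for diagonal linear networks in a specific sparse model.

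**Early-stopped mirror descent.** Vaškevičius et al. (2020) and Wegel et al. (2025) bound the risk of mirror descent by localized complexities. Their stopping times depend on the unknown target or comparator. Berthier (2025) and Paik et al. (2026) compare such dynamics with explicit regularization at prescribed times.

**Random labels.** Fitting random signs to measure complexity goes back to Rademacher penalization (Koltchinskii, 2001; Bartlett et al., 2002) and is familiar from Zhang et al. (2017). We use the offset complexity of Liang et al. (2015). Wainwright (2025) refits on sign-flipped residuals to bound the risk of a given estimator.

**Our approach.** We rewrite the multi-scale principle in terms of training losses and prove that this form remains valid for nonlinear dynamics. The main contributions are:

- An oracle inequality for a stopping rule that sees only two training curves. For even potentials in continuous time, it gives localized complexity bounds at a computable time.
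- Full adaptivity for kernel gradient flow under unknown, heteroscedastic and heavy-tailed noise.
- A near-minimax guarantee for a ReLU network that does not rely on linearization.
- An example showing that the random-label run must be given extra time, however large the threshold constant is.

**Outline.** Section 2 derives the rule and Section 3 states the guarantees. Section 4 treats networks and Section 5 gives the example. Proofs are in the Appendix.

**Notation.** On $\mathbb R^n$ we use $\langle u,v\rangle_n=u^\top v/n$ and its norm $\|\cdot\|_n$. Gradients and adjoints refer to this inner product. The convex conjugate of $\psi$ is $\psi^*$.

## 2 Mathematical Framework

We observe $y_i=g^*(x_i)+\epsilon_i$ for $i=1,\dots,n$. Given the design, the $\epsilon_i$ are independent, centered and square integrable. We write $Y=g+\epsilon\in\mathbb R^n$. The design is fixed except in Theorems 3.5 and 4.1.

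### 2.1 Mirror Flows and Regularization: General Setup

Let $X\in\mathbb R^{n\times M}$ be any feature matrix and $X^*=X^\top/n$.

**Assumption 2.1 (Potential).** The function $\psi:\mathbb R^M\to[0,\infty)$ is convex, even and differentiable, with $\psi(0)=0$. Its conjugate $\psi^*$ is finite and $C^2$ on $\mathbb R^M$.

The *mirror flow* with labels $z\in\mathbb R^n$ is
$$\tfrac{d}{dt}\nabla\psi(\theta_t)=X^*(z-X\theta_t),\qquad\theta_0=0 .$$
With $\Phi(u):=\psi^*(X^*u)$, it can be written as
$$\dot u_t=z-\nabla\Phi(u_t),\quad u_0=0,\qquad \theta_t=\nabla\psi^*(X^*u_t),\qquad f_t:=X\theta_t=\nabla\Phi(u_t).\tag{2.1}$$
Its *training curve* is $\ell_z(t):=\|z-f_t\|_n^2$. Since $\dot\ell_z=-2\langle\dot u,\nabla^2\Phi(u)\dot u\rangle_n\le0$, the curve is nonincreasing and the flow exists for all times. Unless stated otherwise, $z=Y$.

We measure complexity at time $T$ by
$$W(z,T):=\sup_\theta\Big\{2\langle z,X\theta\rangle_n-\|X\theta\|_n^2-\frac{2\psi(\theta)}T\Big\}.$$
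The choice $\psi=\frac12\|\cdot\|_2^2$ gives kernel gradient flow with Gram matrix $K=XX^*$, and then $W(z,T)=\langle z,K(K+T^{-1})^{-1}z\rangle_n$. For white noise of variance $\sigma^2$, this has mean $\sigma^2\widehat{\mathcal N}(T)/n$, where $\widehat{\mathcal N}(T)=\operatorname{tr}K(K+T^{-1})^{-1}$ is the empirical effective dimension.

### 2.2 Stopping Time Motivation

**The smoothed residual is a decrease of the loss.** For kernel gradient flow, $Y-f_t=e^{-tK}Y$ and the smoothing matrix is $L_T=(I-e^{-TK})^{1/2}$. The rule of Nguyen and Mücke stops once
$$\|L_T(Y-f_t)\|_n^2\le\frac{\sigma^2}n\operatorname{tr}L_T^2$$
for all $T$ on a geometric grid in $[t,n]$. If $\eta$ is white noise of variance $\sigma^2$, expanding the two sides gives
$$\|L_T(Y-f_t)\|_n^2=\ell_Y(t)-\ell_Y(t+T/2),\qquad \frac{\sigma^2}n\operatorname{tr}L_T^2=\mathbb E\big[\ell_\eta(0)-\ell_\eta(T/2)\big].$$
So the rule stops when further training lowers the loss by no more than training on noise would. This description makes sense without $K$.

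**Removing the noise level.** We replace the expectation by a single run, and produce $\eta$ by flipping the signs of the labels.

> **Algorithm 1: Early stopping from two training curves**
>
> **Input:** a horizon $H\in(0,\infty)$. The constants are $c=400$ and $\tilde c=128$.
>
> 1. Draw independent uniform signs $\xi_i$ and set $\eta_i=\xi_iy_i$.
> 2. Train on $Y$ up to time $H$, and on $\eta$ up to time $\tilde cH$.
> 3. Set $V(T):=c\,[\ell_\eta(0)-\ell_\eta(\tilde cT)]$ and return
> $$\tau:=\min\{t\in[0,H]:\ \ell_Y(t)-\ell_Y(T)\le V(T)\ \text{ for all }T\in[t,H]\}.$$

The set is closed and contains $H$, so $\tau$ is well defined. The constants are not optimized. Like the original rule, this one examines scales beyond $\tau$, but it does so by training and needs no eigendecomposition.

## 3 Main Results

### 3.1 Assumptions and Main Results

We allow any calibration vector $\eta$ with the following property. It may depend on $Y$.

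**Assumption 3.1 (Calibration).** The coordinates of $\eta$ are independent and square integrable, and $\mathbb EF(\epsilon/2)\le\mathbb EF(\eta)$ for every convex $F\ge0$.

The sign-flipped labels always satisfy this assumption. Indeed, for an independent copy $Y'$ of $Y$, and with $\circ$ the coordinatewise product,
$$\mathbb EF(\epsilon/2)\le\mathbb EF\big((Y-Y')/2\big)=\mathbb EF\big(\xi\circ(Y-Y')/2\big)\le\mathbb EF(\xi\circ Y).$$
A simulated copy of $\epsilon$ also qualifies. We write $\overline W(T):=\mathbb EW(\eta,T)$.

The next condition is needed only for part (b) of the theorem.

**Assumption 3.2 (Shift Stability).** For all $\theta$ and $h$,
$$\psi(\theta+h)-\psi(\theta)-\langle\nabla\psi(\theta),h\rangle\ge\psi(h/2).$$

It holds whenever $A\preceq\nabla^2\psi\preceq4A$ for a fixed matrix $A$, and in particular for kernels. By Clarkson's inequality, it also holds for $\frac12\|\theta\|_2^2+\|\theta\|_p^p$ with $p\ge2$.

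**Theorem 3.3.** *Suppose Assumptions 2.1 and 3.1 hold. Let $\delta\in(0,1/2]$ and*
$$\Delta=\frac{\mathbb E\max_i(\epsilon_i^2+\eta_i^2)}{n\delta}.$$
*There is an absolute constant $C$ such that, with probability at least $1-\delta$, the following hold for all $T\in(0,H/4]$.*

*(a)*
$$\|f_\tau-g\|_n^2\le C\Big(\inf_\theta\Big\{\|X\theta-g\|_n^2+\frac{\psi(\theta)}T\Big\}+\overline W(2^{14}T)+\Delta\Big).$$

*(b) If Assumption 3.2 also holds, then*
$$\|f_\tau-g\|_n^2\le C\big(\ell_g(T)+\overline W(2^{14}T)+\Delta\big).$$

*If the coordinates of $\epsilon$ and $\eta$ are all bounded by $Q$, or all centered Gaussian with variance at most $Q^2$, one may take $\Delta=Q^2\log(1/\delta)/n$.*

In (b), the bias $\ell_g(T)$ is the error of the same flow on noiseless labels. The bound therefore does not saturate at any smoothness level. Part (a) yields a localized bound on every sublevel set of the potential.

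**Corollary 3.4.** *Let $\mathcal G(R):=\mathbb E\sup_{\psi(\theta)\le R}\{2\langle\eta,X\theta\rangle_n-\|X\theta\|_n^2\}$. On the event of Theorem 3.3, for all $R>0$,*
$$\|f_\tau-g\|_n^2\le C\Big(\inf_{\psi(\theta)\le R}\|X\theta-g\|_n^2+\mathcal G(R)+\frac RH+\Delta\Big).$$

Now let the data be i.i.d. with marginal $\rho_x$. Consider a kernel bounded by $\kappa^2$, with separable RKHS $\mathcal H$ and covariance operator $\Sigma$.

**Theorem 3.5.** *Assume that*

- *$g^*=\Sigma^{r-1/2}h$ with $r\ge1/2$ and $\|h\|_{\mathcal H}\le R$;*
- *$\operatorname{tr}\Sigma(\Sigma+t^{-1})^{-1}\le C_bt^b$ for all $t>0$, with $b\in(0,1]$;*
- *$\mathbb E[y^2|x]\ge\sigma^2>0$ and $\mathbb E[|y|^q|x]\le Q^q$, with $q\in(2,4]$.*

*Stop kernel gradient flow by Algorithm 1 with $H=n/\log n$. For $n\ge n_0$ and $\delta\in(0,1/2]$, with probability at least $1-\delta-1/n$,*
$$\|f_\tau-g^*\|^2_{L^2(\rho_x)}\le C\Big(n^{-\frac{2r}{2r+b}}+\frac{\delta^{-2/(q-2)}}n\Big).$$
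*For conditionally sub-Gaussian noise, $\delta^{-2/(q-2)}$ may be replaced by $\log(1/\delta)$. Here $C$ and $n_0$ depend only on the constants in the assumptions.*

**Discussion.** Wegel et al. (2025) bound $\min_t\|f_t-g\|_n^2$ by a localized Gaussian width. They assume Gaussian noise and a potential whose square root is convex and comparable to a gauge, and they point out that the minimizing time need not be computable. With Gaussian $\eta$, Corollary 3.4 gives a bound of this type at a computable time, for all radii at once and without those two conditions on the potential. Their result also covers discrete time and asymmetric bodies, which ours does not.

Theorem 3.5 gives the minimax rate (Blanchard and Mücke, 2018) with a rule that knows none of $r,b,\sigma,q,\delta$. The price of sign flipping is that the variance term scales with $\mathbb Ey_i^2$ in place of $\mathbb E\epsilon_i^2$.

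## 4 Applications to Neural Networks

**Two-Layer Neural Network.** Let $x$ lie in the unit ball of $\mathbb R^d$. Put $\tilde x=(x,1)$ and $\varphi_\omega(x)=\langle\omega,\tilde x\rangle_+$. Draw $\omega_1,\dots,\omega_M$ independently and uniformly from the sphere $\mathbb S^d$, and consider
$$g_{a,w}(x)=\frac1M\sum_{m=1}^Ma_m\,\langle w_m\omega_m,\tilde x\rangle_+,\qquad a_m(0)=0,\quad w_m(0)=1.$$

**Gradient Flow.** We train the output weights $a_m$ and the lengths $w_m$ of the inner weights by gradient flow on $M/4$ times the empirical squared loss. There is no penalty. Let $u_t$ be the time integral of the residual and $z_m=\langle u_t,\varphi_{\omega_m}\rangle_n$. The equations are $\dot a_m=w_m\dot z_m/2$ and $\dot w_m=a_m\dot z_m/2$. Hence $a_m=\sinh(z_m/2)$ and $w_m=\cosh(z_m/2)>0$.

The network therefore equals $\sum_m\theta_m\varphi_{\omega_m}$ with $\theta_m=\sinh(z_m)/(2M)$. As in Woodworth et al. (2020), this is the mirror flow (2.1) with
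$$\psi^*(z)=\frac1{2M}\sum_m(\cosh z_m-1).$$

**Theorem 4.1.** *Let the data be i.i.d. with $|y|\le Q$, and let $\rho_x$ have a bounded density. Suppose $g^*=\int\varphi_\omega\,d\mu(\omega)$ for a signed measure $\mu$ on $\mathbb S^d$ of total variation at most $R$. Take $M=n^d$ and apply Algorithm 1 with $H=n/\log n$. For $n\ge n_0$, with probability at least $1-4/n$,*
$$\|g_{a(\tau),w(\tau)}-g^*\|^2_{L^2(\rho_x)}\le C\,n^{-\frac{d+3}{2d+3}}\log^3n,$$
*where $C$ and $n_0$ depend only on $d,Q,R$ and the density bound.*

**Discussion.** The exponent is minimax for the variation ball, whereas linear estimators cannot improve on $n^{-3/(d+3)}$ (Parhi and Nowak, 2023). NTK regression at any fixed time is such a linear estimator. The rule thus remains valid in a regime where the network outperforms its linearization.

## 5 Illustration

For kernels, $T\mapsto\ell_\eta(0)-\ell_\eta(T)$ is concave, so the time factor $\tilde c$ can be absorbed into $c$. For nonlinear flows this fails.

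**Proposition 5.1.** *Run Algorithm 1 with $\tilde c=1$ and any $c>0$. For every large even $n$, there are $X$, $H$ and a potential satisfying Assumption 2.1 with the following property. If the labels are independent uniform signs, so that $g=0$, then $\|f_\tau\|_n^2\ge1/5$ with probability at least $1/3$.*

With the constants of Algorithm 1, Theorem 3.3(a) bounds the error in the same example by $C\log(1/\delta)/n$, on letting $T\downarrow0$.

## Conclusion

The multi-scale smoothed discrepancy principle is a comparison of training curves, and in that form it needs neither linearity nor a known noise level. Two extensions are not covered here.

- **Discrete time and width.** We analyze flows of a given model. We do not treat finite step sizes or the data-driven choice of width made by Nguyen and Mücke.
- **Trainable directions.** Algorithm 1 is defined for any architecture, but our proof uses the convexity of $\Phi$. It does not apply when the directions $\omega_m$ move.

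## A Proofs of the Main Results

**Notation.** On $\mathbb R^n$ we drop the subscript $n$. The symbol $\lesssim$ hides absolute constants. In Sections A.3 and A.4 and in Proposition B.5(iii), it also hides the constants in the assumptions.

### A.1 Proof Organization and Error Decomposition

Proposition A.1 splits every future decrease of the loss into a bias and a noise term. By Corollary B.4 and Proposition B.5, the threshold $V$ dominates the noise term, so the rule does not stop late. By Lemma B.2, the predictions move little while the loss decreases little, so the rule does not stop early.

Define the continuous nonincreasing function
$$B(t):=\inf_\theta\{\|X\theta-g\|^2+\psi(\theta)/t\}\ \text{ in case (a)},\qquad B(t):=\ell_g(t/2)\ \text{ in case (b)}.$$

**Proposition A.1.** *For all $0<t\le T$,*
$$\ell_Y(t)-\ell_Y(T)\le10B(t)+30W(\epsilon,32T),\tag{A.1}$$
$$\|f_t-g\|^2\lesssim B(t)+W(\epsilon,64t).\tag{A.2}$$

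*Proof.* We apply Lemma B.3. By Lemma B.1, $w=Y-X\theta$ satisfies
$$W(w,\cdot)\le2W(\epsilon,\cdot)+2\|g-X\theta\|^2.\tag{A.3}$$

**Case (a).** Evenness and convexity give $2\psi(h/2)\le\psi(\theta+h)+\psi(\theta)$. Hence (B.2) holds for every $\theta$ with $t_0=0$, $p=0$ and $\gamma=2\psi(\theta)$. Then $\beta(T)\le\beta(t)=4\psi(\theta)/t$. Both claims follow from Lemma B.3(i), (ii) and (A.3), on taking the infimum over $\theta$.

**Case (b).** Let $(u_s^*,\theta_s^*,f_s^*)$ be the flow with labels $g$. Put $t_0=t/2$ and $W_0=W(\epsilon,2t)$, and let $e$ attain the minimum in (B.1) for $W_0$. Then $\|\epsilon-e\|^2\le W_0$. For $s\le t_0$, the Fenchel–Young inequality gives
$$s\langle e,Xh\rangle\le\frac st\big(\psi(h/2)+\Phi(2te)\big)\le\tfrac12\psi(h/2)+t_0W_0.\tag{A.4}$$
Set $p_s=u_s^*-u_s+se$, so that $\dot p_s=f_s-f_s^*-(\epsilon-e)$. The quantity $\langle u_s-u_s^*,f_s-f_s^*\rangle$ is the symmetrized Bregman divergence of $\theta_s$ and $\theta_s^*$. By Assumption 3.2, it is at least $\psi((\theta_s-\theta_s^*)/2)$. With (A.4), this yields
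$$\tfrac{d}{ds}\tfrac12\|p_s\|^2\le t_0W_0+\|p_s\|\sqrt{W_0}.$$
Thus $P=\max_{s\le t_0}\|p_s\|$ satisfies $P^2/2\le t_0^2W_0+Pt_0\sqrt{W_0}$, and so $P^2\le8t_0^2W_0$.

Since $u_{t_0}=u_{t_0}^*+t_0e-p_{t_0}$, Assumption 3.2 and (A.4) show that (B.2) holds with $\theta=\theta_{t_0}^*$, $p=p_{t_0}$ and $\gamma=t_0W_0$. Here $\|g-X\theta\|^2=B(t)$, and $\beta(S)\le10W_0$ for $S\ge t_0$. Lemma B.3 at the elapsed times $t-t_0$ and $T-t_0$, together with (A.3), proves both claims. ∎

### A.2 Proving the Main Result

*Proof of Theorem 3.3.* We may assume $\Delta>0$. Enlarge $\Delta$ by an absolute factor and work on the event of Proposition B.5. For $T\le H$, Lemma B.1 and Corollary B.4 give
$$W(\epsilon,64T)\le4W(\epsilon/2,128T)\le12W(\eta,128T)+8\Delta\le0.03\,V(T)+8\Delta,\tag{A.5}$$
$$V(T)\le2000\,W(\eta,2^{12}T)\lesssim\overline W(2^{12}T)+\Delta.\tag{A.6}$$

**Upper bound on $\tau$.** Let $\bar t$ be the first $t\in(0,H]$ with
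$$V(t)\ge100B(t/2)+2400\Delta,$$
and let $\bar t=H$ if there is none. Since $V$ is continuous with $V(0)=0$, we have $\bar t>0$ and
$$V(\bar t)\le100B(\bar t/2)+2400\Delta,\tag{A.7}$$
with equality if $\bar t<H$. In that case, (A.1) and (A.5) show for every $T\in[\bar t,H]$ that
$$\ell_Y(\bar t)-\ell_Y(T)\le10B(\bar t)+240\Delta+0.9V(T)\le0.1V(\bar t)+0.9V(T)\le V(T).$$
Hence $\tau\le\bar t$ in all cases.

**Bounding the error at $\tau$.** There is an $s\in[\bar t/2,\bar t]$ with $\|f_s-f_\tau\|^2\le2V(\bar t)$. If $\tau\ge\bar t/2$, take $s=\tau$. Otherwise, Lemma B.2 and the definition of $\tau$ give
$$\int_{\bar t/2}^{\bar t}\|f_s-f_\tau\|^2ds\le\bar t\,\big(\ell_Y(\tau)-\ell_Y(\bar t)\big)\le\bar t\,V(\bar t),$$
which provides such an $s$. Applying (A.2) at $s$, and then (A.5) and (A.7), we obtain
$$\|f_\tau-g\|^2+W(\epsilon,64\bar t)\lesssim B(\bar t/2)+\Delta.\tag{A.8}$$

**Comparison with the oracle.** Let $T\le H/4$. If $4T\le\bar t$, then $B(\bar t/2)\le B(2T)$. Otherwise $\bar t<H$, and $100B(\bar t/2)\le V(\bar t)\le V(4T)$. By (A.6), in both cases
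$$B(\bar t/2)\lesssim B(2T)+\overline W(2^{14}T)+\Delta.\tag{A.9}$$
Finally, $B(2T)\le B(T)$ in case (a), and $B(2T)=\ell_g(T)$ in case (b). ∎

*Proof of Corollary 3.4.* Let $Z$ be the supremum whose mean is $\mathcal G=\mathcal G(R)$. Put $T=\min\{H/4,\,2^{-15}R/\mathcal G\}$ and $S=2^{14}T$. With probability at least $3/4$, we have $Z\le4\mathcal G\le2R/S$.

If $\psi(\theta)>R$, the vector $R\theta/\psi(\theta)$ lies in $\{\psi\le R\}$. On the above event, therefore,
$$2\langle\eta,X\theta\rangle-\|X\theta\|^2\le Z\psi(\theta)/R\le2\psi(\theta)/S .$$
It follows that $W(\eta,S)\le Z\le4\mathcal G$ there. This event intersects the event of Proposition B.5, which gives the deterministic bound $\overline W(S)\lesssim\mathcal G+\Delta$. Now apply Theorem 3.3(a), using $R/T\lesssim\mathcal G+R/H$. ∎

### A.3 Proving Optimal Rates for Kernels

*Proof of Theorem 3.5.* Let $T=n^{1/(2r+b)}$ and $\lambda=C\log n/n$ with $C$ large. For large $n$, we have $T\le H/4$ and $\lambda\le1/T$. Write $\widehat\Sigma$ for the empirical covariance operator. The operator Bernstein inequality with intrinsic dimension (Tropp, 2015, Chapter 7), Hoeffding's inequality in Hilbert space and the scalar Bernstein inequality give, with probability at least $1-1/n$,
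$$\Sigma+\lambda\preceq2(\widehat\Sigma+\lambda),\qquad\|\widehat\Sigma-\Sigma\|_{HS}^2\lesssim\frac{\log n}n,\qquad\operatorname{tr}\widehat\Sigma(\Sigma+T^{-1})^{-1}\lesssim T^b.$$
We condition on such a design.

**Variance.** The first and third bounds imply $\widehat{\mathcal N}(T)\lesssim T^b$. Hence
$$\overline W(2^{14}T)\le2^{14}Q^2\widehat{\mathcal N}(T)/n\lesssim T^{-2r}.$$

**Bias.** With $a=r-1/2$, we have $\ell_g(T)\le R^2\|\widehat\Sigma^{1/2}e^{-T\widehat\Sigma}\Sigma^a\|^2$. For $a\le1/2$, operator monotonicity gives $\Sigma^{2a}\preceq2(\widehat\Sigma+\lambda)^{2a}$, and so $\ell_g(T)\lesssim T^{-2r}$.

For $a>1/2$, the standard bound $\|\Sigma^a-\widehat\Sigma^a\|\lesssim\|\Sigma-\widehat\Sigma\|_{HS}^{a\wedge1}$ gives
$$\ell_g(T)\lesssim T^{-2r}+T^{-1}(\log n/n)^{a\wedge1}\lesssim T^{-2r}.$$
The last step uses $2r+b>2$ if $a\le1$, and $T^{-2r}=T^b/n$ if $a>1$.

Take $\Delta$ from Proposition B.5(iii). Then (A.8), (A.9) and $\tau\le\bar t$ yield
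$$\|f_\tau-g\|^2+W(\epsilon,\tau)\lesssim T^{-2r}+\Delta .$$

**Population norm.** Spectral calculus and $(1-e^{-x})^2/x\le2x/(1+x)$ give
$$\|f_\tau-g^*\|_{\mathcal H}^2\le2\|g^*\|_{\mathcal H}^2+4\tau W(\epsilon,\tau).$$
Since $\lambda\tau\le\lambda H\lesssim1$ and $\lambda\lesssim T^{-2r}$, we conclude that
$$\|f_\tau-g^*\|_{L^2(\rho_x)}^2\le2\|f_\tau-g\|^2+2\lambda\|f_\tau-g^*\|_{\mathcal H}^2\lesssim T^{-2r}+\Delta.\qquad∎$$

### A.4 Proving Optimal Rates for NNs

*Proof of Theorem 4.1.* Put $\nu=n^{-1/(2d+3)}$ and $S=(n/\nu^3)^{1/2}=n^{(d+3)/(2d+3)}$. Write $g_\theta=\sum_m\theta_m\varphi_{\omega_m}$. Fenchel–Young at $z=\operatorname{sign}\theta$ and the bound $\psi(\theta)\le\langle\nabla\psi(\theta),\theta\rangle$ give
$$\|\theta\|_1-1\le\psi(\theta)\le\|\theta\|_1\log(1+4M\|\theta\|_1).\tag{A.10}$$

**Bias.** Cover $\mathbb S^d$ by $O(n^{d/2})$ caps of radius $n^{-1/2}/2$. With probability at least $1-1/n$, each cap contains some $\omega_m$. Moving the mass of $\mu$ to these points gives a $\theta^\circ$ with $\|\theta^\circ\|_1\le R$ and $\|g_{\theta^\circ}-g^*\|_\infty^2\le2R^2/n$. By (A.10), $\psi(\theta^\circ)\lesssim\log n$. Hence $B(t)\lesssim(\log n)/t$ for $t\le n$.

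**Variance.** Fix a $\nu$-net $\{\omega^j\}$ of $\mathbb S^d$ of size $O(\nu^{-d})$. Let $U$ be the span of the functions $\tilde x_k\mathbf 1\{\langle\omega^j,\tilde x\rangle>0\}$, so that $\dim U/n\lesssim1/S$. If $\|\omega-\omega^j\|_2\le\nu$, then
$$\big|\varphi_\omega(x)-\langle\omega,\tilde x\rangle\mathbf 1\{\langle\omega^j,\tilde x\rangle>0\}\big|\le\sqrt2\,\nu\,\mathbf 1\{|\langle\omega^j,\tilde x\rangle|\le\sqrt2\nu\}.$$
Each slab on the right has $\rho_x$-measure $O(\nu)$. By Chernoff's bound, each contains $O(n\nu)$ sample points, except on an event of probability at most $1/n$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the evaluations of $U$, and let $P^\perp=I-P$. Outside the exceptional event,
$$\sup_\omega\|P^\perp\varphi_\omega\|^2\lesssim\nu^3.\tag{A.11}$$
Given the design and the features, Hoeffding's lemma yields
$$\mathbb E\cosh\big(S\langle\eta,P^\perp\varphi_{\omega_m}\rangle\big)\le\exp(CS^2\nu^3/n)\lesssim1 .$$
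Choosing $e=P^\perp\eta$ in (B.1) therefore gives
$$\overline W(S)\le Q^2\dim U/n+\tfrac2S\,\mathbb E\Phi(Se)\lesssim1/S.$$
Theorem 3.3(a) for bounded labels, with $T=2^{-14}S$ and $\delta=1/n$, now shows that $\|f_\tau-g\|^2\lesssim(\log n)/S$.

**Size of the weights.** Since $\Delta\lesssim(\log n)/n$, (A.8) gives $W(\epsilon,64\bar t)\lesssim(\log n)/\bar t$. Let $h=\theta_\tau-\theta^\circ$. Apply Lemma B.3(iii) with $t_0=0$, $\theta=\theta^\circ$ and $\gamma=2\psi(\theta^\circ)$. Together with (A.3) and $\tau\le\bar t\le n$, it gives $\psi(h/2)\lesssim\log n$, which also holds trivially if $\tau=0$. By (A.10), $\|h\|_1\lesssim\log n$.

**Population norm.** Fix the features, and let $\mathcal F_x=\{g_\theta:\|\theta\|_1\le1,\ \|g_\theta\|_{L^2(\rho_x)}\le x\}$. Put $\mathcal R(x)=\mathbb E\sup_{f\in\mathcal F_x}|\langle\xi,f\rangle|$, with the mean taken over the signs and the design. Symmetrization and contraction give $\mathbb E\sup_{\mathcal F_x}\|f\|^2\le x^2+C\mathcal R(x)$. Split $\xi=P\xi+P^\perp\xi$, and use (A.11) and the sub-Gaussian maximal inequality over the $M$ features. This gives
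$$\mathcal R(x)\lesssim\sqrt{\frac{x^2+\mathcal R(x)}S}+\frac{\sqrt{\log n}}S,\qquad\text{hence}\qquad\mathcal R(x)\lesssim\frac x{\sqrt S}+\frac{\sqrt{\log n}}S.$$

We use Theorem 14.1 of Wainwright (2019). For a star-shaped class bounded by $L$ with $\mathcal R(x)\le x^2/L$, it gives $\|f\|_{L^2(\rho_x)}^2\le2\|f\|^2+x^2$ throughout the class, with probability at least $1-c_1e^{-c_2nx^2/L^2}$. For large $n$, it applies with $L=\sqrt2$ and $x^2=(\log n)/S$, and the failure probability is at most $1/n$. By homogeneity,
$$\|g_h\|_{L^2(\rho_x)}^2\le2\|Xh\|^2+\|h\|_1^2\,\frac{\log n}S\lesssim\frac{\log^3n}S .$$
Adding the error of $g_{\theta^\circ}$ completes the proof. ∎

### A.5 Proving the Need for Extra Time

*Proof of Proposition 5.1.* Let $n=2M$, and let $X\theta=\sqrt M(\theta_1,\theta_1,\dots,\theta_M,\theta_M)$, which is an isometry. Take $\psi^*(z)=\alpha(\cosh\|z\|_2-1)$ and $H=3\log(1/\alpha)$.

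Put $b=\|X^*Y\|_2$ and $b'=\|X^*\eta\|_2$. Then $Mb^2$ and $Mb'^2$ are independent $\mathrm{Bin}(M,1/2)$ variables. So the event $\{b>b',\ b\ge1/2\}$ has probability at least $1/3$ for large $n$. We work on this event.

The flow is radial. The length $\zeta_t=\|X^*u_t\|_2$ solves $\dot\zeta=b-\alpha\sinh\zeta$, and
$$\|f_t\|=\alpha\sinh\zeta_t,\qquad\ell_Y(t)=1-b^2+(b-\|f_t\|)^2 .$$
Let $\alpha\to0$ and $t=s\log(1/\alpha)$. If $sb<1$, then $\|f_t\|\to0$, because $\zeta_t\le bt$. If $sb>1$, then $\|f_t\|\to b$. Indeed, for small $x>0$, the norm reaches $x$ by time $(\log(1/\alpha)+O(1))/(b-x)$, and reaches $b-x$ within a further time $O(1)$. The same statements hold for $\eta$ and $b'$.

Choose $s\le3$ with $sb'<1<sb$, and let $T=s\log(1/\alpha)$. Then $V(T)\to0$. Whether or not $\tau\le T$, we have $\ell_Y(\tau)\le\ell_Y(T)+V(T)$. Hence $\|f_\tau\|\to b\ge1/2$. There are finitely many pairs $(Y,\eta)$, so one small $\alpha$ works for all of them. ∎

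## B Technical Inequalities

### B.1 Inequalities for the Flow

In this subsection the labels $z$ are arbitrary and $\ell=\ell_z$.

**Lemma B.1.** *We have*
$$W(z,T)=\min_e\big\{\|z-e\|^2+2\Phi(Te)/T\big\}.\tag{B.1}$$
*In $z$, the function $W$ is convex and differentiable, $\|\nabla W\|^2\le4W\le4\|z\|^2$, and $\sqrt W$ is $1$-Lipschitz. In $T$, it is continuous and nondecreasing, with $W(z,0):=W(z,0+)=0$. Moreover, $W(2z,T)\le4W(z,2T)$.*

*Proof.* For all $e$ and $\theta$, Fenchel–Young gives
$$2\langle z,X\theta\rangle-\|X\theta\|^2\le\|z-e\|^2+2\langle e,X\theta\rangle\le\|z-e\|^2+\tfrac2T\big(\Phi(Te)+\psi(\theta)\big).$$
The minimizer in (B.1) satisfies $z-e=\nabla\Phi(Te)$, and equality holds for this $e$ and $\theta=\nabla\psi^*(TX^*e)$. This proves (B.1).

Thus $W$ is a Moreau envelope with gradient $2(z-e)$, and $\sqrt W$ is an infimum of $1$-Lipschitz functions. By its definition, $W$ is convex and nonincreasing in $1/T$. The choices $e=0$ and $e=z$ give $W\le\|z\|^2$ and $W(z,0+)=0$. For the last claim, insert twice the minimizer for $(z,2T)$. ∎

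**Lemma B.2.** *For $t\le T$,*
$$\int_t^T\|f_s-f_t\|^2ds\le\int_t^T\big(\ell(t)-\ell(s)\big)ds.$$

*Proof.* The curve $u$ is the gradient flow of the convex function $G=\Phi-\langle z,\cdot\rangle$. Hence
$$\int_t^T\ell(s)\,ds=G(u_t)-G(u_T)\le\langle\dot u_t,u_T-u_t\rangle=\int_t^T\langle\dot u_t,\dot u_s\rangle\,ds.$$
Insert this into the integral of $\|f_s-f_t\|^2=\ell(t)+\ell(s)-2\langle\dot u_t,\dot u_s\rangle$. ∎

The next proof uses the classical Lyapunov function for convex gradient flows (Brézis, 1973) and keeps its dissipation term. Burger et al. (2007) use related dual estimates for inverse scale space methods.

**Lemma B.3.** *Suppose $t_0\ge0$, $\theta\in\mathbb R^M$, $p\in\mathbb R^n$ and $\gamma\ge0$ satisfy, for all $h$,*
$$\tilde\psi(h):=\psi(\theta+h)-\psi(\theta)-\langle u_{t_0},Xh\rangle\ge\tfrac12\psi(h/2)+\langle p,Xh\rangle-\gamma.\tag{B.2}$$
*Put $w=z-X\theta$ and $\beta(T)=\|p\|^2/T^2+2\gamma/T$. Then for all $T>0$:*

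*(i) $-\beta(T)-5W(w,32T)\le\ell(t_0+T)-\|w\|^2\le\beta(T)$.*

*(ii) $\|f_{t_0+T}-X\theta\|^2\lesssim\beta(T)+W(w,64T)$.*

*(iii) If $p=0$, then $\psi((\theta_{t_0+T}-\theta)/2)\lesssim\gamma+T\,W(w,64T)$.*

*Proof.* Let $h_s=\theta_{t_0+s}-\theta$, $\chi_s=Xh_s$ and $v_s=\int_0^s\chi$. Then $u_{t_0+s}=u_{t_0}+sw-v_s$. Consider the Fenchel gap
$$\Gamma(s):=\Phi(u_{t_0+s})+\psi(\theta)-\langle u_{t_0+s},X\theta\rangle\ge0 .$$
Since Fenchel–Young is an equality at $\theta_{t_0+s}$,
$$\Gamma(s)=\langle sw-v_s,\chi_s\rangle-\tilde\psi(h_s),\qquad\Gamma'(s)=\langle w-\chi_s,\chi_s\rangle.\tag{B.3}$$
Differentiating $\frac12\|v_s\|^2+s\Gamma(s)$ and integrating over $[0,T]$ gives
$$\tfrac12\|v_T\|^2+\int_0^T\Big[s\big(\|\chi_s\|^2-2\langle w,\chi_s\rangle\big)+\tilde\psi(h_s)\Big]ds=-T\,\Gamma(T)\le0.\tag{B.4}$$
This identity does not use (B.2). Note that $\|\chi_s\|^2-2\langle w,\chi_s\rangle=\ell(t_0+s)-\|w\|^2$.

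Let $\operatorname{Av}_T$ denote the average with density $2s/T^2$ on $[0,T]$, and put $A_s^T=\|\chi_s\|^2+\psi(h_s/2)/(2T)$. Inserting (B.2) into (B.4) and using $s\le T$, we find
$$\|v_T+p\|^2/T^2+\operatorname{Av}_T\big[A_s^T-2\langle w,\chi_s\rangle\big]\le\beta(T).\tag{B.5}$$
Since $\ell$ is nonincreasing, the upper bound in (i) follows.

Let $e$ attain the minimum for $W(w,16T)$. We have $4\langle w-e,\chi_s\rangle\le\|\chi_s\|^2+4\|w-e\|^2$ and $4\langle e,\chi_s\rangle\le(\psi(h_s/2)+\Phi(16Te))/(2T)$. Adding these,
$$4\langle w,\chi_s\rangle\le A_s^T+4W(w,16T).\tag{B.6}$$
Together with (B.5), this gives
$$\|v_T+p\|^2/T^2+\tfrac12\operatorname{Av}_T[A_s^T]\le\beta(T)+2W(w,16T).\tag{B.7}$$

**Lower bound in (i).** Apply (B.7) at $2T$. The interval $[T,2T]$ has weight $3/4$, so it contains an $s$ with $\frac12A_s^{2T}\le\frac43\big(\beta(2T)+2W(w,32T)\big)$. By monotonicity of $\ell$ and (B.6) at $2T$,
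$$\|w\|^2-\ell(t_0+T)\le2\langle w,\chi_s\rangle\le\tfrac43\beta(2T)+\tfrac{14}3W(w,32T).$$
It remains to note that $\beta(2T)\le\beta(T)/2$.

**Part (ii).** By (B.7) at $2T$, we have $\frac1T\int_T^{2T}\|\chi_s\|^2ds\lesssim\beta(T)+W(w,32T)$. By Lemma B.2 and (i),
$$\frac1T\int_T^{2T}\|\chi_s-\chi_T\|^2ds\le\ell(t_0+T)-\ell(t_0+2T)\le2\beta(T)+5W(w,64T).$$
The triangle inequality gives (ii).

**Part (iii).** From $\Gamma(T)\ge0$, (B.2), (B.3) and (B.6),
$$\tfrac12\psi(h_T/2)\le\gamma+\tfrac T4\|\chi_T\|^2+\tfrac18\psi(h_T/2)+T\,W(w,16T)+\|v_T\|\|\chi_T\|.$$
Now bound $\|v_T\|$ by (B.7) and $\|\chi_T\|$ by (ii). ∎

**Corollary B.4.** *For all $T>0$,*
$$W(z,T)\le\ell_z(0)-\ell_z(T)\le5W(z,32T).$$

*Proof.* The upper bound is Lemma B.3(i) with $t_0,\theta,p,\gamma$ all zero. For the lower bound, use (B.4) with $t_0=0$ and $\tilde\psi\ge-\psi(\theta)$. It gives $\ell_z(T)\le\|z-X\theta\|^2+2\psi(\theta)/T$ for every $\theta$. ∎

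### B.2 Concentration Inequalities

**Proposition B.5.** *Suppose Assumption 3.1 holds and $\delta\in(0,1/2]$. Let $\Delta>0$ be at least a sufficiently large constant times one of the following:*

*(i) $\mathbb E\max_i(\epsilon_i^2+\eta_i^2)/(n\delta)$.*

*(ii) $Q^2\log(1/\delta)/n$, in the bounded or Gaussian case of Theorem 3.3.*

*(iii) $\delta^{-2/(q-2)}/n$, for kernels and sign-flipped labels with $\mathbb Ey_i^2\ge\sigma^2$ and $\mathbb E|y_i|^q\le Q^q$, where $q\in(2,4]$. If the labels are also sub-Gaussian, $\log(1/\delta)/n$ suffices.*

*Then, with probability at least $1-\delta$, for all $T\le2^{12}H$,*
$$W(\epsilon/2,T)\le3W(\eta,T)+2\Delta,\qquad W(\eta,T)\le3\overline W(T)+2\Delta,\qquad\overline W(T)\le3W(\eta,T)+\Delta.$$

*Proof.* **A fixed time.** Let $\zeta\in\{\eta,\epsilon/2\}$ and $Z=\sqrt{W(\zeta,T)}$. By Assumption 3.1, $\mathbb EZ^2\le\overline W(T)$. For $\lambda\ge\overline W(T)$, we bound
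$$\mathbb P\big(|Z-\sqrt{\mathbb EZ^2}|>\sqrt\lambda/10\big)\le\pi(\lambda)\tag{B.8}$$
with a function $\pi$ that does not depend on $T$.

(i) Let $Z_i'$ be obtained by replacing $\zeta_i$ with an independent copy $\zeta_i'$. If $Z>0$, convexity of $W$ gives $(Z-Z_i')_+\le|\partial_iW|\,|\zeta_i-\zeta_i'|/Z$. By Lemma B.1, $\sum_i(\partial_iW)^2\le4Z^2/n$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le16\,\mathbb E\max_i\zeta_i^2/n$. Since $\mathbb E(Z-\sqrt{\mathbb EZ^2})^2\le2\operatorname{Var}Z$, we may take $\pi(\lambda)=C\,\mathbb E\max_i(\epsilon_i^2+\eta_i^2)/(n\lambda)$.

(ii) As a function of $\zeta$, $Z$ is quasi-convex and $n^{-1/2}$-Lipschitz in the Euclidean norm. Gaussian concentration, or Talagrand's inequality in the bounded case (Boucheron et al., 2013, Chapters 5 and 7), gives
$$\mathbb P(|Z-\operatorname{med}Z|>x)\le Ce^{-nx^2/(CQ^2)}.$$
In particular, $|\operatorname{med}Z-\sqrt{\mathbb EZ^2}|\lesssim Q/\sqrt n$. So we may take $\pi(\lambda)=Ce^{-n\lambda/(CQ^2)}$.

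(iii) Here $nZ^2=\zeta^\top A\zeta$, with $0\preceq A\preceq I$ and $\operatorname{tr}A\le n\lambda/\sigma^2$. The event in (B.8) forces $|Z^2-\mathbb EZ^2|>\lambda/100$. The off-diagonal part of $\zeta^\top A\zeta$ is centered, with variance at most $2Q^4\operatorname{tr}A$. For the diagonal part, the von Bahr–Esseen inequality gives
$$\mathbb E\Big|\sum_iA_{ii}(\zeta_i^2-\mathbb E\zeta_i^2)\Big|^{q/2}\le2\sum_iA_{ii}^{q/2}\,\mathbb E|\zeta_i^2-\mathbb E\zeta_i^2|^{q/2}\lesssim\operatorname{tr}A.$$
By Markov's inequality, we may take $\pi(\lambda)=C(n\lambda)^{1-q/2}$ for $n\lambda\ge1$. For sub-Gaussian labels, the Hanson–Wright inequality gives $\pi(\lambda)=2e^{-n\lambda/C}$.

**All times.** Put $\lambda_j=2^j\Delta$ for $j\ge0$. In each case, $2\sum_j\pi(\lambda_j)\le\delta$. The function $\overline W$ is continuous, nondecreasing and bounded, with $\overline W(0)=0$. Let
$$T_j=\max\{T\le2^{12}H:\overline W(T)\le\lambda_j\},$$
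so that $T_j=2^{12}H$ for large $j$. With probability at least $1-\delta$, none of the events in (B.8) occurs at any $(T_j,\lambda_j)$, for either choice of $\zeta$.

If $T\le T_0$, then $W(\zeta,T)\le1.21\Delta$ and $\overline W(T)\le\Delta$. If $T_j<T\le T_{j+1}$, then $\overline W(T_j)=\lambda_j$, and monotonicity gives
$$W(\zeta,T)\le2.42\lambda_j,\qquad W(\eta,T)\ge0.81\lambda_j,\qquad\lambda_j\le\overline W(T)\le2\lambda_j.$$
The three inequalities follow. ∎
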